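\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\Esp{E_{\mathrm{sp}}}
\def\wt{\operatorname{wt}}
\def\lev{\operatorname{lev}}
\def\STOP{\textsc{stop}}

\begin{document}
\title{Error Exponents for Binary First-Order Markovian Protocols: Sphere Packing Is Achievable at Low Noise and High Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the error probability can decay when an arbitrary binary first-order Markovian protocol is simulated over a pair of binary symmetric channels with crossover probability $\eps$, using a predetermined order of speakers. Ben-Yishai, Shayevitz and Kim proved that it can be made to vanish at every rate $R$ below the Shannon capacity $1-h(\eps)$. We determine the optimal error exponent up to an absolute constant factor, for every $0<\eps<1/2$ and every positive rate below capacity. At low noise and high rate we determine it exactly: for every $a>1$, every sufficiently small $\eps$, and $1-h(a\eps)\le R<1-h(\eps)$, it equals the sphere-packing exponent for exchanging two independent files. In this range, interaction costs nothing even in the error exponent. The schemes are deterministic and use no noiseless feedback, but they are not computationally efficient.
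\end{abstract}

\section{Introduction}
Alice and Bob hold an interactive protocol in which they send single bits in turn, producing a transcript
\[
x_1,x_2,\ldots,x_{2n}.
\]
Alice speaks at the odd positions and Bob at the even ones, and each knows only the rules for producing his or her own bits. They are connected by two independent binary symmetric channels (BSCs), one in each direction, with crossover probability $0<\eps<1/2$. A coding scheme makes $N$ channel uses in total, after which both parties must output the transcript. Its rate is $2n/N$. The speaker at each channel use is fixed in advance, while the bit sent may depend on everything that speaker knows. Logarithms are binary, $h$ is the binary entropy function, and $C=1-h(\eps)$.

Schulman \cite{Sch} showed that every protocol can be simulated at a positive rate with exponentially small error probability. Kol and Raz \cite{KR} and Haeupler \cite{Hae} obtained rates that tend to one as $\eps\to0$, and Haeupler and Velingker \cite{HV} obtained rate $1-O(h(\eps))$ for protocols with long messages. These results do not reach $C$.

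Ben-Yishai, Shayevitz and Kim \cite{BSK}, improving on their earlier work \cite{BSK0}, proved that all rates below $C$ are achievable for first-order Markovian protocols, in which each bit depends only on the preceding one. With Oshman, they extended this to two-state protocols \cite{BKOS}. Their schemes cut the protocol into pieces and run the pieces in parallel, protecting each step by a block code. The codes have length of order $\sqrt n$, and the error bound is $2^{-\Omega(\sqrt n)}$. Using pieces of constant length in the same construction gives a positive exponent, but only of order $(C-R)^3/\log\frac1{C-R}$ as $R\to C$. The one-way exponent is of order $(C-R)^2$.

We strengthen the theorem of \cite{BSK} from a statement about capacity to a statement about the reliability function. For all $\eps$ and all rates $0<R<C$, the reliability function of Markovian protocols is within an absolute constant factor of the sphere-packing bound (Theorem~\ref{thm:all}). For small $\eps$ and rates near $C$, it equals that bound (Theorem~\ref{thm:exact}). We know of no earlier determination of the reliability function for a class of protocols with bit-by-bit interaction.

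Several ingredients are borrowed. Parallel, or \emph{vertical}, simulation is from \cite{BSK}. Running the protocol uncoded and repairing it from the first constant function after each error is from \cite{BSK0}; see also \cite[Sec.~IV-C]{BKOS}. Comparing hashes and rewinding goes back to Schulman \cite{Sch92} and is used in \cite{KR,Hae}. Rateless decoding by empirical mutual information appears in \cite{ESSG,LF}. Protecting a special message at no cost in rate is the ``red alert'' of \cite{BNZ}. What is new is a combination of these tools that loses nothing in the exponent. In particular, the cost of error detection is shifted to whichever party is ahead.

\section{Markovian Protocols and Main Results}
A binary first-order Markovian protocol is given by
\[
x_i=f_i(x_{i-1}),\qquad i=1,\ldots,2n,\qquad x_0=0,
\]
where Alice knows the functions $f_i:\{0,1\}\to\{0,1\}$ with odd $i$ and Bob knows the others. Addition of bits is modulo two. Each $f_i$ is either constant (\emph{stuck}, in the terminology of \cite{BSK}) or adds a constant to its input.

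The error probability $P_e$ of a scheme is the probability that some party's output is wrong, maximized over all such protocols. The \emph{reliability function} $E(R)$ is the supremum of $\liminf_{n\to\infty}-\frac1N\log P_e$ over sequences of deterministic schemes with $N\to\infty$ and $\liminf 2n/N\ge R$. For $0<R<C$, define $\delta\in(\eps,1/2)$ by $R=1-h(\delta)$. The sphere-packing exponent \cite{Gal} is
\[
\Esp(R)=D(\delta\|\eps),
\]
where $D$ is the binary divergence.

\begin{theorem}\label{thm:all}
There is an absolute constant $c_0>0$ such that, for all $0<\eps<1/2$ and $0<R<C$,
\[
c_0\Esp(R)\le E(R)\le\tfrac12\Esp(R).
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
For every $a>1$ there is $\eps_0(a)>0$ such that, for all $0<\eps\le\eps_0(a)$ and $1-h(a\eps)\le R<C$,
\[
E(R)=\tfrac12\Esp(R).
\]
\end{theorem}

Theorem~\ref{thm:all} contains the theorem of \cite{BSK}, since $\Esp(R)>0$ below capacity. The factor $\frac12$ appears because $N$ counts both directions. The upper bound is the sphere-packing bound with feedback \cite{Dob}, and it already holds for the exchange of two files. We recall the argument.

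\begin{proof}[Proof of the upper bound]
One party, say Alice, makes $T'\le N/2$ channel uses. Let her functions be uniformly random constants, and fix Bob's. Replace her channel by a BSC with parameter $\delta'\in(\delta,1/2)$. Feedback does not increase capacity, so Bob learns at most $T'(1-h(\delta'))$ bits about her $n$ constants. By Fano's inequality he errs with probability bounded away from zero. This remains true when we also require the noise on her channel to have weight at most $\delta'T'+N^{2/3}$. For such noise patterns, the probability under $\eps$ is at least $2^{-T'D(\delta'\|\eps)-O(N^{2/3})}$ times the probability under $\delta'$. Hence $E(R)\le\frac12D(\delta'\|\eps)$. Let $\delta'\downarrow\delta$.
\end{proof}

\section{Building Blocks for the Coding Schemes}
We write $|u|$ for the length of a word and $\wt(u)$ for its Hamming weight. We often use the elementary bound
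\begin{equation}\label{eq:div}
D(\tau\|p)\ge\tau\log\frac{\tau}{3p}.
\end{equation}

\subsection{Gallager's Function}
Put $\Lambda=\ln\frac{1-\eps}{\eps}$. For $s\ge0$, define $\eps_s$ by $\ln\frac{1-\eps_s}{\eps_s}=\frac\Lambda{1+s}$, and let
\[
\psi(s)=(1+s)\log\Bigl(\eps^{\frac1{1+s}}+(1-\eps)^{\frac1{1+s}}\Bigr),\qquad E_0(s)=s-\psi(s).
\]
Direct calculation gives $\psi(0)=0$ and
\begin{gather}
\psi'(s)=h(\eps_s),\qquad \psi''(s)=\frac{\Lambda^2\eps_s(1-\eps_s)}{(1+s)^3\ln2},\label{eq:der}\\
D(\tau\|\eps)=E_0(s)-s(1-h(\tau))+(1+s)D(\tau\|\eps_s)\qquad(0\le\tau\le1).\label{eq:id}
\end{gather}
In particular $E_0$ is concave. If $\eps_\rho=\delta$, then $\Esp(R)=E_0(\rho)-\rho R$.

\begin{lemma}\label{lem:gal}
\emph{(a)} $Cs/(1+s)\le E_0(s)\le Cs$, and $D(\frac12\|\eps)\ge C$.

\emph{(b)} If $\rho\le1$ and $0\le s\le\rho/2$, then $\psi(s)+\psi(\rho-s)\le\psi(\rho)-s\rho\eps\Lambda^2/32$.

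\emph{(c)} $\Esp(R)\le(C-R)^2/(4\eps^2C)$.
\end{lemma}
\begin{proof}
(a) We have $E_0'(s)=\int_s^\infty\psi''$, and $\eps_s(1-\eps_s)$ is increasing. Rescaling the integral by $1+s$ gives $C/(1+s)^2\le E_0'(s)\le C$. Integrate. For the last claim, put $\tau=\frac12$ in \eqref{eq:id} and let $s\to\infty$.

(b) On $[0,1]$ we have $\psi''\ge\eps\Lambda^2/16$. Hence $\psi(\rho)-\psi(s)-\psi(\rho-s)\ge s(\rho-s)\eps\Lambda^2/16$.

(c) Let $\eps_\rho=\delta$, $\theta=\rho/(1+\rho)$ and $\beta=\Lambda^2/(4\ln2)$. Then $2\eps\beta\le(1+s)^3\psi''(s)\le\beta$. Therefore
\[
C=\int_0^\infty\psi''\le\frac\beta2,\qquad C-R=\int_0^\rho\psi''\ge\eps\beta\theta,\qquad \Esp(R)=\int_0^\rho s\psi''(s)\,ds\le\frac{\beta\theta^2}2.\qedhere
\]
\end{proof}

\subsection{Trial Runs}
A \emph{trial run} of an interval of positions is the result of applying its functions in order, starting from a possibly wrong input bit. The following observation is from \cite{BSK0}.

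\begin{lemma}\label{lem:repair}
Partition the positions into intervals. The transcript is determined by a trial run of each interval, its input bit, and each party's first stuck position in each interval (if there is one).
\end{lemma}
\begin{proof}
Go from left to right, so that the true input of the current interval is known. If the trial input is right, so is the trial run. Otherwise the run is wrong before the first stuck position and right from that position on.
\end{proof}

Suppose $M$ is odd and divides $n$. Cut the protocol into \emph{threads} of $M$ positions, each to be run from input $0$, and group consecutive threads into $n/M$ \emph{pairs}. One thread of a pair starts with Alice and the other with Bob. So at each of the $M$ steps of a pair, each party produces one bit. After the first step, this bit is a function of the other party's bit at the previous step. A \emph{batch} is a set of pairs run in parallel. A party's \emph{column} is the vector of its bits at one step of a batch.

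\subsection{Scores and Signals}
The \emph{score} of a word is $S(u)=|u|\bigl(1-h(\wt(u)/|u|)\bigr)$. It lies in $[0,|u|]$ and is unchanged by complementing $u$. Let $u$ be uniform, and let $\zeta$ be BSC noise with relative weight $\tau$. Summing over the possible weights gives
\begin{equation}\label{eq:types}
\mathbb E\,2^{S(u)}\le|u|+1,\qquad \mathbb E\,2^{|\zeta|D(\tau\|\eps)}\le|\zeta|+1.
\end{equation}

Let $k$ be a large multiple of $20$. Since $h(1/4)-h(1/8)>1/4$, a greedy choice gives $2^{k/4}$ words of length $k$ and weight $3k/4$, with pairwise distances greater than $k/8$. We call them \emph{signals}. A received word is read as a signal if it is within distance $k/16$ of that signal, and as \emph{silence} otherwise. If there are at most $k/16$ errors, then every signal is read correctly, and every word of weight at most $k/2$ is read as silence. Thus a silent party can use the same channel symbols for data.

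\section{First Scheme: An Uncoded Run and Its Repair}
When $\delta$ is much larger than $\eps$, a worst-case version of the scheme of \cite{BSK0} suffices for Theorem~\ref{thm:all}.

\begin{proposition}\label{prop:far}
There are absolute constants $a_0>1$ and $c_1>0$ such that $E(R)\ge c_1\Esp(R)$ whenever $\delta\ge a_0\eps$.
\end{proposition}
\begin{proof}
Let $1\le t\le n/8$. The following scheme succeeds if there are at most $t$ errors in each direction.
\begin{enumerate}
\item The parties run the protocol uncoded.
\item Each sends the syndromes of its $n$ sent bits and its $n$ received bits, for a linear code of distance greater than $2t$. Both now know all the errors of step 1. These errors cut the run into at most $2t+1$ trial runs.
\item Each sends the set of its first stuck positions in these intervals. Both then apply Lemma~\ref{lem:repair}.
\end{enumerate}
The messages of steps 2 and 3 are protected by codes that correct $t$ errors. By the Gilbert--Varshamov bound, each party makes $T\le n(1+c'h(t/n))$ channel uses, where $c'$ is absolute.

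For $x\le1/2$ and $\kappa\le1$ we have $h(\kappa x)\le\kappa(1+\log\frac3\kappa)h(x)$. So there is an absolute $\lambda\le1/8$ such that $c'h(2\lambda x)\le h(x)$ for all $x\le1/2$. Take $t=\lceil\lambda\delta n\rceil$. For large $n$ we get $T\le n(1+h(\delta))\le2n$, so the rate is at least $1-h(\delta)=R$.

Failure requires more than $\lambda\delta T/2$ errors in some direction. Let $a_0=(6/\lambda)^2$. By the Chernoff bound and \eqref{eq:div},
\[
2E(R)\ge D(\lambda\delta/2\|\eps)\ge\frac{\lambda\delta}2\log\frac{\lambda\delta}{6\eps}\ge\frac{\lambda\delta}4\log\frac\delta\eps\ge\frac\lambda4\Esp(R).\qedhere
\]
\end{proof}

\section{Second Scheme: Rateless Vertical Coding}\label{sec:scheme}
The sphere-packing exponent comes from the event that one direction behaves like a BSC with parameter $\delta$ while the other behaves typically. To meet it, the bad direction must carry essentially no overhead, and the parties do not know which direction this will be. We therefore send blocks by a rateless code and let the party that is ahead send all the hashes.

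Only short hashes can be afforded, so the parties may disagree for some time without noticing. To limit the resulting loss at low noise, most bits are sent uncoded on a fixed schedule. A disagreement then disturbs only a small fraction of them.

The scheme has two variants. Variant~I works at every noise level and has no uncoded part. Variant~II attains the exact exponent.

\subsection{The Time Frame}
Lengths below count channel uses in one direction. Time is divided into \emph{slots} of length $\ell$. Let $M$ be a large odd integer, and put
\[
K=M\ell,\qquad m=M^3,\qquad \gamma=C\ell.
\]
There are $m$ \emph{epochs}. Each has a \emph{raw part} of length $U$, a multiple of $K$, followed by $M$ further slots. Each party makes $T=m(U+K)$ channel uses. We take $n$ to be the least multiple of $M$ with $n\ge RT$.

In every slot each party has four \emph{segments}, called check, alarm, main and acknowledgment. They occur in this order, with Alice's segment of each kind preceding Bob's. The three segments other than the main one are \emph{control segments}, and each carries a word of $k$ bits.
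\begin{itemize}
\item In Variant~I, $U=0$. Each control bit is repeated $r$ times and decoded by majority, where $r$ is the least odd integer with $r\ge32/C$. A silent party sends zeros.
\item In Variant~II, $U\ge2K$ and $r=1$. A silent party uses its control segment for data. There is a further parameter $\sigma\in(0,1/2)$.
\end{itemize}
The main segment has length $\ell-3rk$.

The numbers $k/\ell$, $U/K$ and $\sigma$ are rationals that depend only on $\eps$ and $R$. For fixed $M$ we let $\ell\to\infty$ through multiples of an integer that makes all lengths integral and $k$ a multiple of $20$. Other protocol lengths are handled by padding. \emph{The number of slots does not depend on $\ell$.}

Constants in $O(\cdot)$ are absolute. We write $o(T)$ for a quantity that is at most $\eta(M)T$ for all large $\ell$, where $\eta(M)\to0$. The function $\eta$ may depend on $\eps$ and $R$, but not on the protocol or the noise. For example, $m\ell$, $MU$ and $M^2K$ are $o(T)$.

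\subsection{Blocks}
Information is sent in \emph{blocks}. A block $b$ has an owner, a label that fixes its length $|b|$, and a value.

\emph{Background blocks.} Each party has a sequence of these, each of $K$ bits. The first $B_0$ list the party's first stuck position in every thread. This takes $O(\log M)$ bits per thread, so $B_0K=o(T)$. The later blocks contain the trial runs of successive batches of $MK$ pairs, taken from the \emph{right} end of the protocol. Each column is split into $M$ blocks. Thus a batch takes $M^2$ blocks, and block $i$ can be computed by its owner from the other party's block $i-M$. When the pairs run out, dummy pairs are used.

\emph{Foreground blocks (Variant II only).} Successive batches of $U$ pairs are taken from the \emph{left} end of the protocol, again followed by dummy pairs. They advance one step per epoch. For a given party, let $z^e$ be its correct trial column for epoch $e$. Let $v^e$ be the $U$ bits it actually sends in the raw part of that epoch; this is its \emph{raw column}. Using a prime for the other party, put
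\[
w^0=0,\qquad w^e=v^e+z^e,\qquad y^e=w^e+(w')^{e-1}.
\]
We call $y^e$ a \emph{patch}. It is encoded by its weight, followed by its index among the words of that weight. The encoding is cut into at most $2+Uh(\wt(y^e)/U)/\ell$ \emph{pieces} of $\ell$ bits, the first of which determines their number. One special piece is called \STOP.

In \emph{stage} $e$, each party's blocks are the pieces of its patch $y^e$ followed by its raw column $v^e$. The stages up to $e$ determine both correct columns for each epoch up to $e$. A party can compute $y^e$ from $v^e$, its own functions and the earlier stages. Stage $e$ is \emph{available} from the end of the raw part of epoch $e$ onward.

\subsection{Records and Jobs}
Each party keeps a \emph{record}, which is a list of entries and is initially empty. An entry contains a slot number and, for each party, the label of the block it served in that slot (if any). It also says whether that block was \emph{delivered} in that slot and, if so, gives its value. The \emph{skeleton} of a record is the record without the values. The numbers of possible labels and skeletons are bounded independently of $\ell$.

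Let $p$ and $q$ be the numbers of Alice's and Bob's background blocks delivered in a record. Its \emph{level} is $\lev=\min(p,q)$. Its \emph{leader} is Alice if $p\ge q$, and Bob otherwise.

A record and a slot number determine a \emph{job} for each party, as follows.
\begin{enumerate}
\item Suppose that no \STOP\ has been delivered and that the first incomplete stage is available. A party with an undelivered block in that stage serves its first such block.
\item A party without a job under rule 1 serves its next background block, unless it is already $M$ background blocks ahead. In that case it is idle and sends zeros as data.
\end{enumerate}
In particular $|p-q|\le M$. The owner computes the value of its job from its own data and from the blocks delivered in its record before that job first appears there. Malformed contents are given a fixed default meaning.

A background block is \emph{ripe} once it has been served in $M$ entries, counting the current slot. All other blocks are always ripe. Only ripe blocks will be marked as delivered. Hence adding or removing $i$ final entries changes each of $p,q$ by at most $\lceil i/M\rceil$.

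\subsection{The Procedure in a Slot}
Fix a binary $|g|\times|b|$ matrix $G_{b,g}$ for each label $b$ and each segment $g$ of its owner. Fix also a matrix $H_j$ with $k/5$ rows for each slot $j$. The \emph{hash} of a record in slot $j$ is $H_j$ applied to its string of values, padded with zeros to a fixed length.

A party's \emph{data segments} are its main segment and, in Variant~II, the control segments in which it is silent. If its job $b$ has value $\xi$, then in a data segment $g$ it sends $G_{b,g}\xi$, complemented if its weight exceeds $|g|/2$.

Each party follows these steps according to its own record. For large $\ell$ there are enough signals for all the messages below.
\begin{enumerate}
\item \emph{Check.} The leader signals its skeleton and hash. The other party is silent.
\item \emph{Alarm.} The leader expects to have read silence, and the other party expects its own skeleton and hash. A party that read anything else signals the length of its record; otherwise it is silent. A party that sends or reads an alarm skips steps 3 and 4 and sends zeros instead. It removes its last entry, if any, provided that it was told the other's length in step 1 or 2 and its own length is at least as large.
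\item \emph{Decoding.} After the main segments, the party scores every candidate $\xi$ for the other party's job $b$. It adds $S(\text{received word}+G_{b,g}\xi)$ over the data segments $g$ used for $b$, both in the entries of its record and so far in this slot. If $b$ is a raw column, it also adds $S(\text{received raw word}+\xi)$. It \emph{accepts} $\xi$ if $b$ is ripe, $\xi$ is the unique maximizer, and the score is at least
\[
|b|+\gamma(1+\nu).
\]
Here $\nu$ counts its earlier acceptances for this label, including those since removed.
\item \emph{Acknowledgment.} The party signals an acknowledgment if it accepted, and is silent otherwise. It then appends an entry. The other's block is marked delivered if it was accepted. Its own block is marked delivered if it is ripe and an acknowledgment was read.
\end{enumerate}

\subsection{Raw Parts, Closing and Output}
In Variant~II each party starts out \emph{open}. An open party leaves its record alone during the raw part of epoch $e$. It sends, uncoded, the outputs of its $U$ functions for that step, evaluated on the following input.
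\begin{itemize}
\item At the first step of a batch, the input is zero.
\item Otherwise it starts from the raw word received in epoch $e-1$. If stage $e-1$ is complete in its record, the record gives a value for $(z')^{e-1}$. It then flips $\sigma U$ of the positions where the received word differs from this value, or all of them if there are fewer.
\end{itemize}

Put
\[
n'=n+MU+(B_0+M^2)K=RT+o(T).
\]
In Variant~II, a party \emph{closes} at the start of the first epoch $e$ at which its record satisfies
\begin{equation}\label{eq:close}
(e-1)U+K\lev\ge n'.
\end{equation}
From then on it runs the slot procedure in the raw parts too, and its patches for stages $e$ and later are replaced by \STOP. In Variant~I nobody closes.

At the end, each party takes the shortest prefix of its record that contains both lists of stuck positions and trial runs of all the threads. It applies Lemma~\ref{lem:repair} to this prefix. If there is no such prefix, its output is arbitrary.

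\section{Analysis of the Second Scheme}
We assign to the noise a cost that does not depend on the protocol and has an exponential tail. We then show, deterministically, that failure forces the cost to be large.

Fix $0<\rho\le1$. In Variant~II we take $\eps_\rho=\delta$ and assume
\begin{equation}\label{eq:assume}
\eps\le2^{-32},\qquad \delta\le\sigma,\qquad 1000\,h(\sigma)U\le K\le U/2,\qquad k\le\ell/15,\qquad Mk\le\rho\eps\Lambda^2U/32.
\end{equation}
These give $R\ge U/(U+K)$. Thus $n\ge mU$ in both variants.

\subsection{The Cost of the Noise}
Let $\zeta_g$ be the noise in segment $g$ and $\tau_g$ its relative weight. For a raw column $b$, define $\zeta_b$ and $\tau_b$ in the same way from the raw part in which it was sent.

A removed entry never returns, because entries carry slot numbers. So when an entry was appended, the record consisted of exactly the entries now below it. This has two consequences.

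First, all values in a common prefix of the two records are correct, by induction along the prefix.

Second, suppose the two records have the same skeleton. Then the owner of a block $b$ sent one value $\xi$ in all the slots listed for $b$, and the skeleton tells which segments were data segments. Since $S$ ignores complementation, the receiver's score for $\xi+d$ is
\begin{equation}\label{eq:score}
\sum_gS(\zeta_g+G_{b,g}d)\quad\bigl[{}+S(\zeta_b+d)\bigr].
\end{equation}
The sum is over those data segments, and the bracketed term is present only for raw columns. This expression does not involve $\xi$, and an accepted value corresponds to its unique maximizer. Therefore the difference of the two strings of values is a function of the skeleton, the noise and the matrices $G_{b,g}$ alone.

For each skeleton, form this difference, using zero for any block whose maximizer is not unique. Call slot $j$ \emph{colliding} if $H_j$ annihilates one of the nonzero differences so obtained. In a slot that is not colliding, different records have different skeletons or different hashes.

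Let $Z_b$ be the least nonnegative number such that \eqref{eq:score} is at most $|b|+Z_b$ for all $d\ne0$, when the sum is extended over \emph{all} segments of the owner. Put $Z=\sum_bZ_b$.

A control segment is \emph{noisy} if its $k$-bit word suffers more than $k/16$ errors (after majority decoding, in Variant~I). In Variant~II, a main segment is noisy if $\tau_g>1/16$. A slot is noisy if one of its segments is.

Put $Y_g=|g|D(\tau_g\|\eps)$, except for the control segments of Variant~I. For those, put $Y_g=k$ if $g$ is noisy and $Y_g=0$ otherwise. In both variants a noisy segment has $Y_g\ge k$, since $D(\tau\|\eps)\ge1$ when $\tau>1/16$ and $\eps\le2^{-32}$. With $F_{\rm c}$ the number of colliding slots, define
\[
Y=\sum_gY_g,\qquad \Xi=Y+Z+\tfrac k5F_{\rm c}.
\]

\begin{lemma}\label{lem:cost}
The matrices can be chosen so that $\Pr(\Xi\ge x)\le\operatorname{poly}(\ell)\,2^{-x}$ for all $x$. Here $\Xi$ is a function of the noise alone, and the polynomial may depend on $M$, $\eps$ and $R$.
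\end{lemma}
\begin{proof}
Choose all matrices independently and uniformly. Given the noise and the $G_{b,g}$, slots collide independently, each with probability at most $2^{-k/5}$ times the number of skeletons. So the conditional expectation of $2^{kF_{\rm c}/5}$ is bounded independently of $\ell$.

Given the noise, the $Z_b$ are independent. For $d\ne0$ the words $G_{b,g}d$ are independent and uniform. Bounding the maximum over $d$ by the sum and using \eqref{eq:types} gives
\[
\mathbb E\,2^{Z_b}\le1+(U+1)\prod_g(|g|+1).
\]

Finally, the $Y_g$ are independent, and \eqref{eq:types} bounds $\mathbb E\,2^{Y_g}$ except for the control segments of Variant~I. There a majority vote fails with probability at most $2^{-rD(1/2\|\eps)}\le2^{-32}$, by Lemma~\ref{lem:gal}(a). So such a segment is noisy with probability at most $2^k2^{-2k}$, and $\mathbb E\,2^{Y_g}\le2$.

The numbers of labels and segments do not depend on $\ell$. Hence $\mathbb E\,2^\Xi\le\operatorname{poly}(\ell)$. Fix matrices for which this holds with the expectation taken over the noise only, and apply Markov's inequality.
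\end{proof}

From now on, fix these matrices, and fix a protocol and a noise pattern for which the scheme \emph{fails}. If we always have $\Xi\ge T\mathcal E-o(T)$, then Lemma~\ref{lem:cost} gives $E(R)\ge\mathcal E/2$, on letting $\ell\to\infty$ and then $M\to\infty$.

\subsection{Kept and Lost Slots}
Let $\Gamma$ be the longest common prefix of the two final records. Let $m^*$ be the number of epochs before any party closes, with $m^*=m$ if nobody does. Put $T^*=m^*(U+K)$. Let $q^*$ be the level of the part of $\Gamma$ written before time $T^*$, and let $B^*$ be the least integer with $m^*U+B^*K\ge n'$. Since $m^*U\le n$, we have $B^*\ge B_0$.

The first $m^*$ stages, together with $B^*$ background blocks from each party, cover at least
\[
\frac{(m^*-M)U}M+\frac{(B^*-B_0-M^2)K}M\ge\frac nM
\]
pairs, and hence the whole protocol. If $\Gamma$ contained them, both outputs would be correct. Therefore
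\begin{equation}\label{eq:fail}
\text{some stage $e\le m^*$ is incomplete in $\Gamma$, \quad or \quad}\lev(\Gamma)<B^*.
\end{equation}
We also have
\begin{equation}\label{eq:progress}
m^*U+Kq^*\le RT+o(T).
\end{equation}
In Variant~I this follows from \eqref{eq:fail}, as there are no stages. In Variant~II it holds because \eqref{eq:close} failed for both parties at the start of epoch $m^*$, and the level grows by at most one during that epoch.

A slot is \emph{active} if at least one party runs the slot procedure in it. An active slot is \emph{irregular} in the following cases:
\begin{enumerate}
\item[(i)] it is noisy or colliding;
\item[(ii)] only one party runs the procedure;
\item[(iii)] neither (i) nor (ii) holds, the records are equal at its start, and a wrong value is accepted.
\end{enumerate}
The other active slots are \emph{regular}. A regular slot is \emph{kept} if it starts with equal records and its entry belongs to $\Gamma$. All other active slots are \emph{lost}. Let $Q$ be the number of lost slots. Let $F_{\rm n}$ be the number of noisy active slots, and put $F=F_{\rm n}+F_{\rm c}$.

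\begin{lemma}\label{lem:lost}
$Q\le20(F+Z/\gamma)+8U/\ell$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the total number of entries of the two records beyond their current common prefix, and let $X$ be the number of irregular slots. An irregular slot increases $\Delta$ by at most two and shortens the common prefix by at most one.

In a regular slot with equal records, both parties append the same entry. In a regular slot with different records, there are two possibilities. If exactly one party regards itself as leader, the other reads its skeleton and hash and raises an alarm. Otherwise both raise alarms. In either case both learn both lengths. The longer record loses an entry, or both do if the lengths are equal. So $\Delta$ decreases and the common prefix is unchanged.

It follows that at most $2X$ regular slots start with different records. At most $X$ of the remaining regular slots fail to be kept. Hence $Q\le4X$.

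The $i$th acceptance of label $b$ needs a score of at least $|b|+i\gamma$. In a slot of type (iii), the wrong value has score at most $|b|+Z_b$, by \eqref{eq:score}. So the number $X_0$ of slots of types (i) and (iii) is at most $F+Z/\gamma$.

Slots of type (ii) occur only after time $T^*$, at which point $\Delta\le2X_0$. Suppose one party closes at time $T^*$ and the other is still open in epoch $m^*+1+i$. By the start of that epoch, the open party has run $iM$ further slots. Its level is therefore at least the level of the first party at time $T^*$, minus $2X_0/M+i+1$. Comparing \eqref{eq:close} for the two parties gives
\[
iU<K(2X_0/M+i+1).
\]
As $U\ge2K$, this implies $(i+1)U\le4\ell X_0+2U$. So there are at most $4X_0+2U/\ell$ slots of type (ii), and $X\le5X_0+2U/\ell$.
\end{proof}

For a block $b$, let $I_b$ be the sum of $S(\zeta_g)$ over the data segments used for $b$ in kept slots. Let $\nu_b$ be the number of acceptances of $b$ in lost slots, so that $\sum_b\nu_b\le2Q$.

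\begin{lemma}\label{lem:info}
We have $I_b\le n_b+Z_b+\gamma\nu_b+3\ell$, where $n_b=Uh(\tau_b)$ for a raw column and $n_b=|b|$ for any other block.
\end{lemma}
\begin{proof}
If at most one kept slot serves $b$, then $I_b\le\ell$. Otherwise consider the second to last such slot. No acceptance of $b$ took place in it or in an earlier kept slot.

If $b$ was not ripe in that slot, then $I_b\le M\ell=|b|$. If it was ripe, the score of the true value was either below the threshold or at most the score of another candidate. So it was at most $|b|+\gamma(1+\nu_b)+Z_b$. On the other hand, by \eqref{eq:score} with $d=0$, that score was at least $|b|-n_b+I_b-2\ell$. Use $\gamma\le\ell$.
\end{proof}

\subsection{Weighting the Two Directions}
Given a record with background counts $p,q$, give Alice and Bob the respective \emph{weights}
\[
\rho\,\frac{M+q-p}{2M}\qquad\text{and}\qquad\rho\,\frac{M+p-q}{2M}.
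\]
They lie in $[0,\rho]$ and sum to $\rho$. The leader's weight is at most $\rho/2$, and an idle party has weight zero. The weights in a kept slot are those of the common record at its start.

Let $\mathcal K$ be the set of kept slots before time $T^*$. For a segment $g$ in such a slot, let $s_g$ be the weight of its sender. Let $s_b$ be the largest weight of the owner of $b$ in a slot of $\mathcal K$ serving $b$, with $s_b=0$ if there is no such slot. Applying \eqref{eq:id} to each data segment gives
\begin{equation}\label{eq:main}
\sum_{g\text{ in }\mathcal K}Y_g\ \ge\sum_{\text{data segments }g\text{ in }\mathcal K}|g|E_0(s_g)\ -\ \sum_bs_bI_b.
\end{equation}

\begin{lemma}\label{lem:back}
At most $2m+2$ background blocks are served in $\mathcal K$, and they satisfy $K\sum_bs_b\le\rho Kq^*+o(T)$.
\end{lemma}
\begin{proof}
Follow $\Gamma$ up to time $T^*$. It has at most $mM$ entries there, so $p,q\le m$. At most two background blocks are served but not delivered. While a block awaits delivery, its owner's weight can only increase. So $s_b$ is at most the owner's weight just before the entry that delivers $b$.

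Put $\Phi=(p+q)/2-(p-q)^2/(4M)$. A single delivery increases $\rho\Phi$ by the owner's weight minus $\rho/(4M)$. A simultaneous delivery by both parties increases it by the sum of their weights. At time $T^*$ we have $\Phi\le q^*+M/2$. Thus
\[
\sum_bs_b\le\rho\Bigl(q^*+\frac M2+\frac m{2M}+2\Bigr),
\]
and the lemma follows from $T\ge mK=M^3K$.
\end{proof}

\subsection{Variant I: Every Noise Level}
\begin{proposition}\label{prop:quad}
For all $0<\eps<1/2$ and $0<R<C$, we have $E(R)\ge10^{-6}(C-R)^2/C$.
\end{proposition}
\begin{proof}
Take $\rho=10^{-5}(C-R)/C$ and $300\rho C\le k/\ell\le400\rho C$. Since $r\le34/C$, we have $3rk/\ell\le40800\rho<1$.

There are $T/\ell-Q$ kept slots. By concavity, $E_0(s)+E_0(\rho-s)\ge E_0(\rho)$. So each kept slot contributes at least $(\ell-3rk)E_0(\rho)$ to the first sum on the right of \eqref{eq:main}, and this quantity is at most $\rho\gamma$. Lemmas~\ref{lem:info} and \ref{lem:back}, with \eqref{eq:progress}, bound the second sum by $\rho(RT+Z+2\gamma Q)+o(T)$. Noisy slots are not kept, and they add at least $kF_{\rm n}$ to $Y$. Therefore
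\[
\Xi\ge T\bigl[(1-40800\rho)E_0(\rho)-\rho R\bigr]+Z+\tfrac k5F-\rho(Z+3\gamma Q)-o(T).
\]
By Lemma~\ref{lem:lost}, $\rho(Z+3\gamma Q)\le61\rho Z+60\rho\gamma F\le Z+kF/5$. By Lemma~\ref{lem:gal}(a), the bracket is at least
\[
\rho(C-R)-40801\,C\rho^2\ge\rho(C-R)/2.
\]
Hence $E(R)\ge\rho(C-R)/4$.
\end{proof}

\subsection{Variant II: The Exact Exponent}
Call an epoch $e\le m^*$, and its stage, \emph{late} if that stage is not completed by entries of $\Gamma$ written by the end of epoch $e$. Let $L$ be the number of late epochs.

Call a raw column $b$ from the first $m^*$ epochs \emph{heavy} if $\tau_b>\sigma/2$. Put $\mu_b=2\tau_b/\sigma$ if $b$ is heavy and $\mu_b=0$ otherwise. Let $W=\sum_b\mu_b$, so that there are at most $W$ heavy columns. Let $P$ be the total number of pieces in the correct patches of the first $m^*$ stages, whether delivered or not.

\begin{lemma}\label{lem:patch}
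$\ell P\le4m\ell+40(L+W)h(\sigma)U$.
\end{lemma}
\begin{proof}
The raw columns form two chains, in each of which the owners alternate. Along a chain, drop the primes. Consider the step from a column $b$ in epoch $e$ to the column in epoch $e+1\le m^*$.

If a new batch starts, then $w^{e+1}=0$. Otherwise let $u$ be the input used for $v^{e+1}$. The support of $w^{e+1}$ is contained in that of $u+z^e$, and
\[
\wt(u+v^e)\le\tau_bU+\sigma U\le(3+\mu_b)\sigma U/2.
\]
So in every case $w^{e+1}$ has at most $(3+\mu_b)\sigma U/2$ \emph{new ones}, meaning ones at positions where $w^e$ is zero.

Call the step \emph{bad} if epoch $e$ is late or $b$ is heavy. There are at most $2L+W$ bad steps. Together they increase the weight of $w$ by at most $(3L+2W)\sigma U$. At any other step, the party's record gives the correct $z^e$, and hence
\[
\wt(w^{e+1})\le\max\{0,\ \wt(w^e)-\sigma U/2\}.
\]
Both chains start with $w^1=0$. So at most $6L+4W$ of these other steps end with $w^{e+1}\ne0$, and at most $8L+5W$ steps do so altogether.

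It follows that at most $16(L+W)$ patches are nonzero, and that the total number of new ones is at most $(12L+8W)\sigma U$. Each one in a patch marks the creation or the removal of a one in $w$. Thus the total weight of the patches is at most $24(L+W)\sigma U$. Finally, apply $h(x)\le h(\sigma)(1+x/\sigma)$ to each nonzero patch, and sum the numbers of pieces.
\end{proof}

\begin{lemma}\label{lem:late}
Put $\mathcal D=\ell Q+Z+KW$. Each of $KL$, $\ell P$ and $T-T^*$ is at most $O(\mathcal D)+o(T)$.
\end{lemma}
\begin{proof}
In a kept slot, each main segment has length at least $4\ell/5$ and relative noise weight at most $1/16$. Its noise therefore has score at least $\ell/2$. So at most $2I_b/\ell$ kept slots serve a block $b$.

Let $I_{\rm late}$ be the sum of $I_b$ over the blocks of the late stages. We have $h(\tau_b)\le\max(1,\mu_b)h(\sigma)$. Lemmas~\ref{lem:info} and \ref{lem:patch}, with \eqref{eq:assume}, give
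\begin{align*}
I_{\rm late}&\le(2L+W)h(\sigma)U+4\ell P+6m\ell+Z+2\ell Q\\
&\le K(L+W)/6+22m\ell+Z+2\ell Q.
\end{align*}
In every kept slot of a late epoch, some party serves a block of a late stage. Hence $KL\le\ell Q+2I_{\rm late}$. Combining the two inequalities bounds $KL$ as claimed. The same bound follows for $I_{\rm late}$ and $\ell P$.

Now suppose $T^*<T$. All slots after time $T^*$ are active. We claim that every kept slot after $T^*$ serves one of the following:
\begin{itemize}
\item a block of a late stage;
\item the \STOP\ piece in stage $m^*+1$ of a party that closed at time $T^*$;
\item a background block with index in $(q^*,B^*]$.
\end{itemize}
Indeed, if some party has a foreground job, then one of the first two cases holds. Otherwise the first $m^*$ stages are complete. By \eqref{eq:fail} the level is then below $B^*$, and a party with the smaller count serves a block of the third kind.

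The party that closed at time $T^*$ then had level at least $B^*$. Every entry of its record outside $\Gamma$ came from a lost slot. So $B^*\le q^*+Q/M+1$. By Lemma~\ref{lem:info}, the sum of $I_b$ over all three kinds of blocks is at most $O(\mathcal D)+o(T)$. The time $T-T^*$ is at most twice this sum plus $\ell Q$.
\end{proof}

\begin{lemma}\label{lem:final}
There is an absolute constant $c$ such that, under \eqref{eq:assume}, failure implies
\[
\Xi\ge T\Esp(R)+\tfrac k5F+Z+W\,\frac{\sigma U}2\log\frac\sigma{6\delta}-c\rho(\ell F+Z+KW)-o(T).
\]
\end{lemma}
\begin{proof}
We add the contributions to $Y$ of three disjoint sets of segments: those in noisy active slots, those in $\mathcal K$, and those in the first $m^*$ raw parts. The first set contributes at least $kF_{\rm n}$.

For $j\in\mathcal K$, let $\alpha_j$ be the leader's weight. The only signals sent in such a slot are the leader's check and the acknowledgments, and each acknowledgment belongs to a different block. Since $E_0(s)\le s$ and $|\mathcal K|\ge m^*M-Q$, the first sum on the right of \eqref{eq:main} is at least
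\[
m^*KE_0(\rho)-k\sum_{j\in\mathcal K}\alpha_j-\rho\ell\bigl(Q+P+4m+2\bigr).
\]
Let $\sum'$ denote a sum over the raw columns of the first $m^*$ epochs. By Lemmas~\ref{lem:info} and \ref{lem:back}, the second sum on the right of \eqref{eq:main} is at most
\[
\rho Kq^*+{\sum}'s_bUh(\tau_b)+\rho\,O(\ell P+\ell Q+Z)+o(T).
\]
By convexity of divergence and \eqref{eq:id}, the raw part carrying column $b$ contributes at least
\[
UD(\tau_b\|\eps)\ge s_bUh(\tau_b)-U\psi(s_b)+UD(\tau_b\|\eps_{s_b}).
\]
Since $\eps_{s_b}\le\delta$, \eqref{eq:div} shows that the last term is at least $\mu_b\frac{\sigma U}2\log\frac\sigma{6\delta}$.

When we add these bounds, the terms $s_bUh(\tau_b)$ cancel. Using Lemma~\ref{lem:late} for $\ell P$, we obtain
\begin{equation}\label{eq:Y}
Y\ge m^*KE_0(\rho)-\rho Kq^*-\Omega+kF_{\rm n}+W\,\frac{\sigma U}2\log\frac\sigma{6\delta}-\rho\,O(\mathcal D)-o(T),
\end{equation}
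where
\[
\Omega=U{\sum}'\psi(s_b)+k\sum_{j\in\mathcal K}\alpha_j.
\]

We bound $\Omega$ epoch by epoch. Suppose epoch $e$ is not late. Its raw columns are then served in $\Gamma$ only during its own last $M$ slots. Let $s\le\rho/2$ and $\rho-s$ be the weights given by the part of $\Gamma$ written before this epoch. During the epoch each background count grows by at most one, so the weights change by at most $1/M$. The function $\psi$ is $1$-Lipschitz. Hence the epoch contributes at most
\[
U\bigl(\psi(s)+\psi(\rho-s)\bigr)+Mks+\frac{2U+K}M\ \le\ U\psi(\rho)+\frac{2U+K}M.
\]
The inequality uses Lemma~\ref{lem:gal}(b) and the last condition in \eqref{eq:assume}. This is the step in which the strict convexity of $\psi$ pays for the hashes.

A late epoch contributes at most $2U\psi(\rho)+\rho K$. This is at most $U\psi(\rho)+2\rho K$, because $U\psi(\rho)\le\rho h(\delta)U\le\rho K$. Thus
\[
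\Omega\le m^*U\psi(\rho)+2\rho KL+o(T).
\]

Finally, by \eqref{eq:progress},
\begin{align*}
m^*KE_0(\rho)-\rho Kq^*-m^*U\psi(\rho)&=T^*E_0(\rho)-\rho(m^*U+Kq^*)\\
&\ge T\Esp(R)-\rho(T-T^*)-o(T).
\end{align*}
Substitute these estimates into \eqref{eq:Y} and apply Lemma~\ref{lem:late}. Since $\gamma\ge\ell/2$, Lemma~\ref{lem:lost} gives $\mathcal D\le O(\ell F+Z+KW)+o(T)$. Adding $Z+kF_{\rm c}/5$ to $Y$ completes the proof.
\end{proof}

\subsection{Proofs of the Theorems}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Here $\eps<\delta\le a\eps$. Choose $\rho$ with $\eps_\rho=\delta$. Then
\[
\frac{\rho\Lambda}{1+\rho}=\ln\frac{\delta(1-\eps)}{\eps(1-\delta)}\le\ln(2a).
\]
So for small $\eps$ we have $\rho\le1$ and $\rho\Lambda\le2\ln(2a)$.

Let $c$ be the constant of Lemma~\ref{lem:final}. Choose $a'$, depending only on $a$, such that
\[
\log\frac{a'}{6a}\ge16000\,c\ln(2a).
\]
Take
\[
a'\eps\le\sigma\le2a'\eps,\qquad \frac UK=\Bigl\lfloor\frac1{1000\,h(\sigma)}\Bigr\rfloor,\qquad 5c\rho\le\frac k\ell\le6c\rho.
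\]
For small $\eps$ we have $K\le2000\,h(\sigma)U\le4000\,\sigma\Lambda U$. Consequently
\[
Mk\le6c\rho K\le48000\,ca'\rho\eps\Lambda U.
\]
This is at most $\rho\eps\Lambda^2U/32$ once $\Lambda$ is large enough. The other conditions in \eqref{eq:assume}, and also $c\rho\le1$, hold for small $\eps$. All of these requirements on $\eps$ depend only on $a$.

Our choices give $c\rho\ell\le k/5$ and
\[
c\rho K\le8000\,c\ln(2a)\,\sigma U\le\frac{\sigma U}2\log\frac\sigma{6\delta}.
\]
By Lemma~\ref{lem:final}, failure therefore implies $\Xi\ge T\Esp(R)-o(T)$. Lemma~\ref{lem:cost} gives $E(R)\ge\frac12\Esp(R)$, which matches the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $a_0$ be the constant of Proposition~\ref{prop:far}, and put $\eps_1=\eps_0(a_0)$. If $\eps\ge\eps_1$, then Proposition~\ref{prop:quad} and Lemma~\ref{lem:gal}(c) give $E(R)\ge4\cdot10^{-6}\eps_1^2\Esp(R)$. If $\eps<\eps_1$, apply Theorem~\ref{thm:exact} when $\delta\le a_0\eps$, and Proposition~\ref{prop:far} otherwise.
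\end{proof}

\section{Extension to Other Noise Levels and Rates}
The constants have not been optimized, and the values of $c_0$ and $\eps_0(a)$ given by the proofs are extremely small. The proof of Theorem~\ref{thm:exact} relies on a comparison that is favorable at low noise. The coded part of an epoch takes a fraction of order $\eps\Lambda$ of the time, while the saving in Lemma~\ref{lem:gal}(b) is proportional to $\eps\Lambda^2$. We do not know whether $E(R)=\frac12\Esp(R)$ holds near capacity for every $\eps$, or whether at low noise it holds down to the critical rate. The exact exponent for general two-state protocols is also left open.

\end{document}
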